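\documentclass[twocolumn]{autart}

\usepackage{amsmath,amssymb}
\usepackage[round,sort]{natbib}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{assumption}{Assumption}[section]
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\lint}{\lambda_{\rm int}}
\newcommand{\lclk}{\lambda_{\rm clk}}
\allowdisplaybreaks

\begin{document}
\begin{frontmatter}

\title{An Exact Threshold for Self-triggered Stabilization of Linear Systems from the Last Quantized Output}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
This paper examines self-triggered schemes that remember nothing but their quantization range. Such a scheme reads the next sampling time, and the inputs until then, from a table indexed by the last quantized output. Liu, Wakaiki, Sun, Wang and Chen obtained one by running the actuator faster than the sensor. We determine the limits of the whole class for noise-free, controllable and observable discrete-time plants with an invertible $n\times n$ state matrix $A$ and an aperiodic impulse response, the number of quantization levels being free. Let $m$ be the maximum inter-sampling time and $k$ the order to which the transfer matrix vanishes at the origin. If $m>k$, every decay rate is attainable without a faster actuator. If $m\le k$, stabilization is possible if and only if $|\det A|<\lambda(k,m)$, where $\lambda$ is the capacity of a constrained tree of sampling patterns, and the infimal decay parameter is $(|\det A|/\lambda)^{1/n}$. In this regime, sampling times fixed in advance require $|\det A|<1$, whereas $\lambda(2,2)$ is the golden ratio and $\ln\lambda(k,k)\sim\pi\sqrt{2/(3k)}$. Every plant that is stabilizable in this way also tolerates a positive fraction of denial-of-service (DoS). For $m\le k$, the capacity limits this fraction however fine the quantizer is.
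\end{abstract}
\end{frontmatter}

\section{Introduction}\label{sec:intro}

Networked control systems close their loops over shared links, on which both the number and the size of packets are limited. Self-triggered control addresses the first limitation by computing each sampling time from data already received \citep{Heemels2012}. Zooming quantizers address the second by adapting a range variable \citep{Brockett2000}. For state measurements, the two were combined by \citet{Wakaiki2021}.

With output measurements, the usual designs run an observer, often with a copy at the encoder; see, e.g., \citet{Wakaiki2017}. Building on \citet{Liu2021}, the work \citet{Liu2023} removed this copy. It makes the controller-to-actuator (C-A) channel $\eta$ times faster than the sensor-to-controller (S-C) channel, where $\eta$ is the controllability index, and applies a deadbeat gain. The inputs and the next sampling time then depend only on the last quantized output and the range. The range is multiplied by a factor that depends only on the inter-sampling time. This leaves open what such simple schemes can do without the faster channel, and whether self-triggering can take its place.

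Memoryless output feedback has been studied at length for sampling times fixed in advance. Multirate and generalized holds can replace an observer \citep{Araki1986,Kabamba1987}. Periodic gains with one input per sample were treated by \citet{Aeyels1992} and \citet{Leonov2002}. The closest result is due to \citet{Artstein2005}: a controllable and observable single-input single-output plant can be driven to zero by time-varying memoryless linear feedback if and only if $C\operatorname{adj}(A)B\ne0$. When this number vanishes, no gain changes the closed-loop determinant. Recent static designs such as \citet{Zhang2026} use delayed outputs, and hence store past samples. We are not aware of an earlier characterization for sampling times that depend on the data.

The goal of this paper is to give one. We show that self-triggering relaxes the determinant obstruction, and we find by exactly how much. The mechanism differs from event-triggering, where transmission times carry information to the controller \citep{Khojasteh2016}. Here the controller chooses these times and learns nothing from them. Their use is that different sampling patterns can lead different states to the same state, and so compress volume.

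Several known ideas enter the proofs. Volume counting is standard for data-rate theorems \citep{Tatikonda2004}. Our capacity is a constrained version of that of a noiseless channel with unequal symbol durations \citep{Shannon1948}. The controller signals through the plant, as in \citet{Sahai2006}. The view of merging as erasure is from \citet{Landauer1961}, and we clear stored data by the method of \citet{Bennett1973}.

Under the assumptions of Sec.~\ref{sec:pre}, and with the number of quantization levels free, the contributions are the following.
\begin{itemize}
\item[\textbf{c1)}] A lower bound on the decay parameter is proved for self-triggered schemes that use only the last output. It allows time-varying rules and unquantized measurements (Thm.~\ref{thm:lower}).
\item[\textbf{c2)}] The bound is approached by finite time-invariant tables with the quantizer of \citet{Liu2023}, which gives an exact stabilizability threshold (Thm.~\ref{thm:upper}). The threshold is evaluated in closed form in several cases and asymptotically in two regimes (Thm.~\ref{thm:values}). Self-triggered tables stabilize plants that no time-triggered table with the same maximum inter-sampling time can stabilize.
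\item[\textbf{c3)}] The same threshold decides whether some positive fraction of DoS can be tolerated, and it yields a necessary condition on that fraction (Thm.~\ref{thm:dos}).
\end{itemize}

Throughout, $\|\cdot\|$ is the maximum norm or the norm it induces, and $\vol$ is Lebesgue measure. Intervals of time consist of integers. We write $p(j)$ for the number of partitions of $j$, and $p(j,m)$ for the number of those with no part above $m$.

\section{Preliminaries and Problem Formulation}\label{sec:pre}

Consider the plant
\begin{equation}\label{eq:plant}
x_{s+1}=Ax_s+Bu_s,\qquad y_s=Cx_s,
\end{equation}
with $x_s\in\mathbb R^n$, $u_s\in\mathbb R^{n_u}$ and $y_s\in\mathbb R^{n_y}$.

\begin{assumption}[\emph{Invertibility and minimality}]\label{as:min}
The matrix $A$ is invertible, $(A,B)$ is controllable, and $(C,A)$ is observable.
\end{assumption}

\begin{assumption}[\emph{Initial set}]\label{as:init}
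The initial state is an arbitrary point with $\|x_0\|\le E_{in}$, where $E_{in}>0$ is known.
\end{assumption}

\begin{assumption}[\emph{Aperiodicity}]\label{as:aper}
The elements of $J^+:=\{j\ge1:CA^{j-1}B\ne0\}$ have greatest common divisor one.
\end{assumption}

Sampled continuous-time plants have invertible $A$. Assumption~\ref{as:aper} holds, for example, if $CB\neq0$. It is not used in the lower bounds.

Fix the maximum inter-sampling time $m\ge1$. Divide $[-1,1]^{n_y}$ into $N^{n_y}$ equal boxes, with a fixed convention on their boundaries.

\begin{definition}\label{def:table}
A \emph{table} consists of $N$, a constant $\Gamma>0$, zoom factors $\mu_1,\dots,\mu_m>0$ and, for each box $q$, an interval $\tau(q)\in\{1,\dots,m\}$ and vectors $v_i(q)\in\mathbb R^{n_u}$, $0\le i<\tau(q)$. Let $s_0=0$ and $E_0=\Gamma E_{in}$. With $q_\ell$ the box containing $y_{s_\ell}/E_\ell$, the loop is closed by
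\begin{subequations}\label{eq:table}
\begin{align}
u_{s_\ell+i}&=E_\ell\,v_i(q_\ell),\qquad 0\le i<\tau(q_\ell),\\
s_{\ell+1}&=s_\ell+\tau(q_\ell),\\
E_{\ell+1}&=\mu_{s_{\ell+1}-s_\ell}E_\ell.\label{eq:zoom}
\end{align}
\end{subequations}
The table \emph{achieves} the decay parameter $\omega>0$ if there is $\Omega$ such that $\|y_{s_\ell}\|\le E_\ell$ and $\|x_s\|\le\Omega E_{in}\omega^s$ for all $\ell$, $s$ and $\|x_0\|\le E_{in}$. It is \emph{stabilizing} if it achieves some $\omega<1$.
\end{definition}

We treat two classes of tables in parallel. Under \emph{interval zoom} the factors $\mu_\tau$ are unrestricted. Under \emph{clock zoom} they satisfy $\mu_\tau=\mu_1^\tau$, so the range is a function of time alone. The second class isolates the effect of the sampling times.

\begin{remark}[\emph{The deadbeat scheme}]\label{rmk:lift}
Let $(\tilde A,\tilde B,C)$ describe the plant on a C-A channel that is $b$ times faster than the S-C channel. Stacking $b$ inputs gives \eqref{eq:plant} with
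\[
A=\tilde A^b,\qquad B=[\tilde A^{b-1}\tilde B,\dots,\tilde B].
\]
In \citet[Sec.~3.2]{Liu2023}, $b=\eta$ and $(\tilde A+\tilde BK)^\eta=0$, so the estimate vanishes at the end of each S-C step. After the initial step, the inputs are $K(\tilde A+\tilde BK)^iM\mathcal Q(y_{s_\ell})$, $0\le i<\eta$, where $M$ is the observer gain and $\mathcal Q$ the quantizer. The triggering test is homogeneous in the quantized output and the range, and the range update has the form \eqref{eq:zoom}. From then on, that scheme is therefore a table with interval zoom.
\end{remark}

The \emph{backward delay} of the plant is
\[
k:=\min\{j\ge0:CA^{-j-1}B\ne0\}.
\]
It is less than $n$ by controllability. It is the order to which $G(z):=C(zI-A)^{-1}B$ vanishes at $z=0$. Solving \eqref{eq:plant} backward gives
\begin{equation}\label{eq:back}
y_s=CA^{-d}x_{s+d}-\sum_{j=k+1}^{d}CA^{-j}Bu_{s+j-1}.
\end{equation}
Thus a state determines the $k$ outputs before it, whatever the inputs were.

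Sampling patterns are described by words over the letters $1,\dots,m$. The \emph{duration} $|w|$ of a word is the sum of its letters, and $\mu(w)$ is the product of their zoom factors. Two words are \emph{equivalent}, written $w\equiv w'$, if
\begin{itemize}
\item[i)] they are anagrams of each other, in the case of interval zoom;
\item[ii)] they have the same duration, in the case of clock zoom.
\end{itemize}
In both cases, equivalent words have the same duration and the same product $\mu(w)$. Adding or deleting a common prefix or suffix preserves equivalence. Words of duration $T$ fall into at most $(T+1)^m$ classes.

\begin{definition}\label{def:cap}
A set $\mathcal W$ of words, closed under taking prefixes, is \emph{admissible} if, for all words $a,w,w'$,
\begin{equation}\label{eq:adm}
aw,aw'\in\mathcal W,\ w\equiv w',\ |w|\le k\ \Longrightarrow\ w=w'.
\end{equation}
Let $W(T)$ be the largest number of words of duration $T$ in an admissible set. The \emph{timing capacity} is
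\[
\lambda:=\begin{cases}\limsup_{T\to\infty}W(T)^{1/T},&m\le k,\\ \infty,&m>k.\end{cases}
\]
We write $\lint(k,m)$ or $\lclk(k,m)$ when the class of zoom matters.
\end{definition}

The capacity depends on the plant only through $k$. The values quoted in the abstract are those of $\lint$.

\section{Self-triggered Tables: DoS-free Case}\label{sec:free}

We first prove that $\omega^n\lambda\ge|\det A|$ is necessary for achieving $\omega$. We then show that the strict inequality is sufficient, and evaluate $\lambda$.

\subsection{Lower Bound}

The lower bound holds for a class larger than tables. A \emph{memoryless rule} starts from $s_0=0$ and a fixed $E_0>0$, and updates the range by \eqref{eq:zoom}. It chooses the interval and the inputs on it as arbitrary Borel functions of $(s_\ell,E_\ell,y_{s_\ell})$.

\begin{lemma}\label{lem:vol}
Let $A$ be invertible and $m\le k$, and fix a memoryless rule, a time $s$ and a Borel set $Y$. The initial states for which $s$ is a sampling time and $x_s\in Y$ have volume at most
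\begin{equation}\label{eq:vol}
(s+1)^m\,W(s)\,|\det A|^{-s}\vol(Y).
\end{equation}
If the sampling times are fixed in advance, the factor $(s+1)^mW(s)$ can be omitted.
\end{lemma}

\begin{pf}
Fix a sampling time, its range and a letter $\tau$. On the states at which the rule chooses $\tau$, the transition to the next sampling time is
\begin{equation}\label{eq:shear}
x\mapsto A^\tau\big(x+\phi(Cx)\big).
\end{equation}
Here $\phi(y)=\sum_{j=1}^\tau A^{-j}Bu_{j-1}(y)$, where $u_0(y),u_1(y),\dots$ are the chosen inputs. Extend $\phi$ by zero to the other outputs. Since $\tau\le k$, we have $C\phi=0$. Hence $x\mapsto x+\phi(Cx)$ translates each fiber of $C$ within itself. It is a Borel bijection, and it preserves volume by Fubini's theorem.

For a word $w$ of duration $s$, let $X_w$ be the set of initial states for which $s$ is a sampling time and the intervals before $s$, \emph{listed backward in time}, form $w$. The word fixes all the sampling times and ranges up to $s$. By \eqref{eq:shear}, the map $\Psi_w:x_0\mapsto x_s$ is injective on $X_w$ and multiplies volume by $|\det A|^s$.

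Fix an equivalence class $\mathcal C$ of words of duration $s$. All its words give the same range $E$ at time $s$. Fix a point $x$, and let $\mathcal W$ consist of the prefixes of those $w\in\mathcal C$ with $x\in\Psi_w(X_w)$. Each $a\in\mathcal W$ specifies a sampling time $s-|a|$ with range $E/\mu(a)$. Because \eqref{eq:shear} is injective, it also specifies the state $x^a$ at that time. If $a$ is nonempty, the rule chooses there the last letter of $a$.

We claim that $\mathcal W$ is admissible. Let $aw,aw'\in\mathcal W$ with $w\equiv w'$ and $0<|w|\le k$. These two words specify the same time and the same range. By \eqref{eq:back}, they also specify the same output $CA^{-|w|}x^a$. The rule therefore makes the same choice, so $w$ and $w'$ end in the same letter. Deleting this letter and repeating the argument gives $w=w'$.

Consequently, each $x$ lies in at most $W(s)$ of the sets $\Psi_w(X_w)$, $w\in\mathcal C$, and
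\[
\sum_{w\in\mathcal C}\vol\big(\Psi_w(X_w)\cap Y\big)\le W(s)\vol(Y).
\]
Dividing by $|\det A|^s$ and summing over the classes proves \eqref{eq:vol}. If the sampling times are fixed, at most one $X_w$ is nonempty.
\end{pf}

\begin{theorem}\label{thm:lower}
Let $A$ be invertible and $m\le k$. If a memoryless rule gives $\|x_s\|\le\Omega E_{in}\omega^s$ for all $s$ and all $\|x_0\|\le E_{in}$, then
\[
\omega^n\lambda\ge|\det A|.
\]
If its sampling times are fixed in advance, periodically or not, then $\omega^n\ge|\det A|$.
\end{theorem}

\begin{pf}
For each $T$, every execution has a sampling time in $[T,T+m)$. Apply Lem.~\ref{lem:vol} to the balls of radius $\Omega E_{in}\omega^s$ and divide by $(2E_{in})^n$. This yields
\[
1\le\Omega^n\sum_{s=T}^{T+m-1}(s+1)^mW(s)\Big(\frac{\omega^n}{|\det A|}\Big)^s.
\]
If $\omega^n\lambda<|\det A|$, the right side tends to zero as $T\to\infty$, a contradiction. The second claim follows in the same way.
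\end{pf}

\subsection{A Matching Table}

Assumptions~\ref{as:min}--\ref{as:aper} hold throughout this subsection. The controller will store data in the plant, as large multiples of known trajectories, and discard data by merging trajectories that have different sampling patterns. We first design one cycle for a controller that knows the time and the range. We then store these two in the plant as well.

A \emph{trajectory} is a state and input sequence obeying \eqref{eq:plant}. Any state can be steered to any other in $n$ steps. We often use the fact that finitely many nonzero linear maps on a real vector space are simultaneously nonzero at some point. We call such a point \emph{generic}.

\subsubsection{Storing and discarding data}

Let $J^-:=\{j\ge0:CA^{-j-1}B\ne0\}$. Near infinity and near zero, respectively,
\[
G(z)=\sum_{j\ge1}CA^{j-1}Bz^{-j},\quad G(z)=-\sum_{j\ge0}CA^{-j-1}Bz^{j}.
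\]
If $d$ divides every element of $J^-$, the rational function $G$ is invariant under rotation by $2\pi/d$. Then $d$ divides every element of $J^+$, so $d=1$. Let $S^\pm$ be the set of finite sums of elements of $J^\pm$, including $0$. As both $J^+$ and $J^-$ have greatest common divisor one, we can fix $c\ge1$ such that $S^+$ and $S^-$ contain all integers $j\ge c$.

The next lemma gives trajectories that, except at one instant $e$, need an input only when they are visible in the output.

\begin{lemma}\label{lem:reg}
For each time $e$ and each $H\ge1$, there are trajectories with states $h_t$ and inputs $g_t$ of the following two kinds.
\begin{itemize}
\item[s1)] $h_e=0$. For $1\le j\le H$, we have $Ch_{e+j}\ne0$ if $j\in S^+$, and $g_{e+j}=0$ otherwise.
\item[s2)] $h_{e+1}=0$. For $1\le j\le H$, we have $Ch_{e-j}\ne0$ if $j\in S^-$, and $g_{e-j}=0$ otherwise.
\end{itemize}
\end{lemma}

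\begin{pf}
Let $g_{e\pm j}$ be a free variable for $j\in S^\pm$ and zero for the other $j$. In the two cases,
\begin{align*}
Ch_{e+j}&=\textstyle\sum_{l=1}^jCA^{l-1}Bg_{e+(j-l)},\\
Ch_{e-j}&=-\textstyle\sum_{l=0}^jCA^{-l-1}Bg_{e-(j-l)}.
\end{align*}
For a positive $j\in S^\pm$, there is $l\in J^\pm$ with $j-l\in S^\pm$. Hence $Ch_{e\pm j}$ is a nonzero linear map of the variables. Choose them generically.
\end{pf}

Consider a finite rooted tree whose edges carry letters. The word of a node is read along the path from the root, and nodes are called equivalent if their words are. The tree is a \emph{funnel} of depth $T$ if
\begin{itemize}
\item[i)] its leaves are all equivalent and have duration $T$;
\item[ii)] any two distinct equivalent nodes lie at duration more than $k$ from their last common ancestor.
\end{itemize}
Time runs from the leaves to the root. Attaching to every leaf a path with a fixed number of letters $1$ produces another funnel.

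\begin{lemma}\label{lem:funnel}
The following statements hold.
\begin{itemize}
\item[s1)] Let $\theta>0$ satisfy $\theta^n\lambda>|\det A|$. For every $K>0$, there is a funnel whose depth $T$ and number of leaves $L$ satisfy $L(\theta^n/|\det A|)^T>K$.
\item[s2)] In any funnel, states can be assigned to the nodes, and $\tau$ inputs to each edge with letter $\tau$, so that every path to the root is a trajectory ending at $0$ and distinct equivalent nodes have distinct outputs.
\end{itemize}
\end{lemma}

\begin{pf}
If $m>k$, join $L$ leaves to the root by edges with letter $m$. This is a funnel of depth $m$ for every $L$. If $m\le k$, choose $\lambda'$ with $|\det A|/\theta^n<\lambda'<\lambda$. For infinitely many $T$, some admissible set contains at least $(\lambda')^T/(T+1)^m$ equivalent words of duration $T$. Their prefixes form a funnel by \eqref{eq:adm}. Taking $T$ large proves (s1).

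For (s2), let all inputs on all edges be free variables, and solve \eqref{eq:plant} backward from the root. Take two distinct equivalent nodes, at time $t$ say. Their paths to the root first meet after time $t+k$. The input at time $t+k$ on the first path therefore does not occur on the second. By \eqref{eq:back}, it enters the output of the first node with coefficient $-CA^{-k-1}B\ne0$. So the difference of the two outputs is a nonzero linear map, and generic inputs suffice.
\end{pf}

\subsubsection{One control cycle}

Put $t_0:=c+2n$.

\begin{lemma}\label{lem:cycle}
Let $\theta>0$ satisfy $\theta^n\lambda>|\det A|$. Suppose that $\mu_\tau\ge\theta^\tau$ for all $\tau$, and that words with equal duration and equal zoom product are equivalent. Then there are $P\ge2t_0+n$, $\bar\mu>0$, $\epsilon>0$ and a rule that selects the interval and the inputs from finite sets, using only the time $t$, the range $E$ and a measurement of $y_t$, with the following properties. Whenever $E_0=1$, $\|x_0\|\le1$ and all measurement errors have norm at most $\epsilon/2$,
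\begin{itemize}
\item[s1)] $P$ is a sampling time, its range is $\bar\mu$, and $\|x_P\|\le\bar\mu$;
\item[s2)] each $t\in[0,t_0)\cup[P-t_0,P)$ is a sampling time at which the rule selects interval $1$ and input $0$.
\end{itemize}
\end{lemma}

\begin{pf}
By observability, there is an invertible $n\times n$ matrix $F$ whose $i$th row is $C_iA^{d_i}$, where $C_i$ is some row of $C$ and $0\le d_i<n$. Set
\begin{align*}
t_1&:=t_0+n+c,& t_2&:=t_1+n,\\
t_3&:=t_2+n+c,& t_4&:=t_3+n,
\end{align*}
and $\beta:=2\|FA^{t_3-t_0}F^{-1}\|+2$.

\emph{Step 1: counting.} For a funnel of depth $T$ with $L$ leaves, let $P:=t_4+T+t_0$. Let $\bar\mu:=\mu_1^{t_4+t_0}\mu(w)\ge\theta^P$, where $w$ is the word of any leaf. Define
\begin{align*}
\mathcal R&:=\{r\in\mathbb Z^n:\|\epsilon r\|\le\|FA^{t_0}\|+\epsilon\},\\
Y&:=\{FA^{t_3-P}x:\|x\|\le\bar\mu\}.
\end{align*}
Let $\mathcal R'$ be the set of $r'\in\mathbb Z^n$ such that the cube with center $\beta\epsilon r'$ and side $\beta\epsilon$ lies in the parallelepiped $Y$. Then
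\begin{align*}
\lim_{\epsilon\to0}\frac{L|\mathcal R'|}{|\mathcal R|}
&=\frac{L\bar\mu^n|\det F|\,|\det A|^{t_3-P}}{(\beta\|FA^{t_0}\|)^n}\\
&\ge K_0L\big(\theta^n/|\det A|\big)^T,
\end{align*}
where $K_0>0$ does not depend on the funnel. By Lem.~\ref{lem:funnel}, choose the funnel so that this limit exceeds one. Then fix $\epsilon$ so small that there is an injection
\begin{equation}\label{eq:inj}
\mathcal R\ni r\mapsto(r',\chi)\in\mathcal R'\times\{\text{leaves}\}.
\end{equation}

\emph{Step 2: the intended motion.} The rule will measure $r$, move the state to the cube of $r'$, and discard $\chi$ in the funnel. It uses interval $1$ outside $[t_4,t_4+T)$. On $[t_4,t_4+T)$, it uses the letters on the path from $\chi$ to the root. The range at $P$ is thus $\bar\mu$. The state will be
\begin{equation}\label{eq:sum}
x_t=\bar x_t+\Lambda_0f_t+\sum_{i=1}^n\big(\Lambda_ir_ih^i_t+\Lambda_{n+i}r'_ih^{n+i}_t\big),
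\end{equation}
with scales $\Lambda_j$ to be chosen. The input is the same combination of the inputs of the following trajectories, which have zero input wherever none is specified.
\begin{itemize}
\item[i)] $h^i$ is zero up to time $e_i:=t_0+d_i$. It follows Lem.~\ref{lem:reg}(s1) with $e=e_i$ until $t_2$, and is steered to zero during $[t_2,t_2+n)$.
\item[ii)] $h^{n+i}$ is zero up to $t_1$. During $[t_1,t_2)$ it is steered onto a trajectory from Lem.~\ref{lem:reg}(s2) with $e=e'_i:=t_3+d_i$. It follows that trajectory to zero at time $e'_i+1\le t_4$.
\item[iii)] Attach $t_4-t_2$ letters $1$ to each leaf of the funnel and apply Lem.~\ref{lem:funnel}(s2). The trajectory $f$ is zero up to $t_1$. During $[t_1,t_2)$ it is steered to the state of the new leaf below $\chi$. It then follows the path to the root, where it arrives at time $t_4+T$.
\item[iv)] $\bar x_0=x_0$. During $[t_1,t_2)$, $\bar x$ receives inputs, depending only on $r$, that would take the state $\epsilon A^{-t_0}F^{-1}r$ at time $0$ to $\beta\epsilon F^{-1}r'$ at time $t_3$.
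\end{itemize}
To define $r_i$, add the corresponding measurement error to $C_i\bar x_{e_i}=(FA^{t_0}x_0)_i$, divide by $\epsilon$, and round to a nearest integer. Then $\|FA^{t_0}x_0-\epsilon r\|\le\epsilon$, so $r\in\mathcal R$, and $(r',\chi)$ is given by \eqref{eq:inj}. Moreover,
\begin{equation}\label{eq:target}
\|F\bar x_{t_3}-\beta\epsilon r'\|\le(\beta/2-1)\epsilon .
\end{equation}
Hence $F\bar x_{t_3}\in Y$, which means $\|\bar x_P\|\le\bar\mu$. All other terms of \eqref{eq:sum} vanish at $P$, so this motion satisfies (s1) and (s2).

\emph{Step 3: decoding.} The trajectories i)--iv) and the integers $r_i,r'_i$ are bounded independently of the scales. The output of each term of \eqref{eq:sum} other than $\bar x_t$ takes finitely many values. Choose $\Lambda_0,\dots,\Lambda_{2n}$ in this order. Let $b_j$ bound the measurement error plus the outputs of $\bar x_t$ and of the terms with scales $\Lambda_0,\dots,\Lambda_{j-1}$. Take $\Lambda_j$ so large that distinct output values of its term are more than $2b_j$ apart.

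From a single measurement, one can now identify and subtract these outputs, starting with the largest scale. This recovers every $r_iCh^i_t$ and $r'_iCh^{n+i}_t$, and also $Cf_t$. What remains is $C\bar x_t$ plus the measurement error.

\emph{Step 4: no memory is needed.} For $t_2\le t<t_4+T$, the nodes of the extended funnel that have time $t$ and range $E$ are equivalent, by the hypothesis on the zoom factors. So $(t,E,Cf_t)$ identifies the current node. The node gives the next interval and the inputs of $f$ on it. For $t\le t_4$ it also gives $\chi$. The remaining inputs are obtained as follows.
\begin{itemize}
\item[a)] Before $t_1$, only the $h^i$ with $i\le n$ have inputs. At $e_i$, the rule computes $r_i$ by its definition. Afterwards, either the input of $h^i$ is zero, or $Ch^i_t\ne0$ and $r_i$ is decoded.
\item[b)] On $[t_1,t_2)$, we have $t-e_i>c$ for all $i$. So all of $r$ is decoded, and it determines every input.
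\item[c)] On $[t_2,t_2+n)$, we have $e'_i-t>c$ for all $i$. So all of $r'$ is decoded. Together with $\chi$ it gives $r$, because \eqref{eq:inj} is injective.
\item[d)] From $t_2+n$ on, only $f$ and the $h^{n+i}$ have inputs. Before $e'_i$, either the input of $h^{n+i}$ is zero or $r'_i$ is decoded. At $e'_i$, we have $C_i\bar x_{e'_i}=(F\bar x_{t_3})_i$. By \eqref{eq:target}, the multiple of $\beta\epsilon$ nearest to the measured value of this number is $\beta\epsilon r'_i$.
\end{itemize}
Every decision is thus a function of $t$, $E$ and the current measurement.
\end{pf}

\subsubsection{Removing the dependence on time}

A \emph{phase} is a pair $(t,E)$ that can occur at a sampling time $t<P$ under the rule of Lem.~\ref{lem:cycle}. There are finitely many phases. Those with $t<t_0$ or $t\ge P-t_0$ are called \emph{outer}.

\begin{lemma}\label{lem:carrier}
Let $\mu_1$ avoid a certain finite set that depends only on the plant. Then there is a trajectory with states $\xi_t$ and inputs $\zeta_t$ such that $\xi_0=\xi_P=0$ and the following holds. If two distinct phases satisfy $C\xi_t/E=C\xi_{t'}/E'$, then both are outer and $\zeta_t/E=\zeta_{t'}/E'$.
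\end{lemma}

\begin{pf}
For $0\le j<t_0$, let $(+,j)$ and $(-,j)$ be the outer phases at times $j$ and $P-1-j$. Their ranges are $\mu_1^j$ and $\bar\mu\mu_1^{-j-1}$. Let $U^\pm_j$ and $Y^\pm_j$ be the input and output of $\xi$ at these phases, divided by the range. When $\xi_0=\xi_P=0$,
\begin{subequations}\label{eq:outer}
\begin{align}
Y^+_j&=\textstyle\sum_{l=1}^j\mu_1^{-l}CA^{l-1}BU^+_{j-l},\\
Y^-_j&=-\textstyle\sum_{l=0}^j\mu_1^{l}CA^{-l-1}BU^-_{j-l}.
\end{align}
\end{subequations}
For each sign, cut $[0,t_0)$ into blocks by starting a new block at every element of $S^\pm$. Each block forms a \emph{group} of outer phases, except that the two blocks containing $0$ together form one group.

Let $\mathcal V$ be the vector space of trajectories with $\xi_0=\xi_P=0$ for which $U^\pm_j$ is constant on each group. Indices $j\ge c$ form singleton groups, so this constancy does not restrict the inputs on $[c,P-c)$. Since $P\ge2t_0+n$, every choice of the group values extends to an element of $\mathcal V$. A generic element of $\mathcal V$ proves the lemma, provided that $C\xi_t/E-C\xi_{t'}/E'$ is a nonzero map on $\mathcal V$ for any two distinct phases not in a common group.

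Suppose first that both phases are outer. Regard \eqref{eq:outer} as Laurent polynomials in $\mu_1$ whose coefficients are linear in the group values.

Let the signs agree, with indices $j<j'$. There is $\sigma\in S^\pm$ with $j<\sigma\le j'$. Choose a positive $l\in J^\pm$ with $\sigma-l\in S^\pm$. Since $j-l<\sigma-l\le j'-l$, the index $j-l$ is negative or lies in a different block from $j'-l$. Hence $Y^\pm_j$ and $Y^\pm_{j'}$ have different coefficients of $\mu_1^{\mp l}$.

Let the signs differ. Then the two polynomials have no power of $\mu_1$ in common. At least one index lies outside its first block, so it is at least the smallest positive element of the corresponding $J^\pm$. Its polynomial is therefore nonzero.

In both cases the difference is a nonzero Laurent polynomial that depends only on the plant. There are finitely many pairs, so it suffices to exclude finitely many values of $\mu_1$.

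Suppose now that $(t,E)$ is not outer. Steer from $0$ to a state with nonzero output and back to $0$, in $2n$ steps. Shift this trajectory so that its first nonzero output is at $t$ if $t'\le t$, and so that its last one is at $t$ if $t'>t$. Since $t_0=c+2n$, its inputs lie in $[c,P-c)$, and it belongs to $\mathcal V$. It has $C\xi_t\ne0$. Moreover, either $C\xi_{t'}=0$, or $t'=t$ and $E'\ne E$. The difference is again nonzero.
\end{pf}

We can now state the main result.

\begin{theorem}\label{thm:upper}
Let Assumptions~\ref{as:min}--\ref{as:aper} hold. Fix $m$ and either class of zoom. Every $\omega>0$ with $\omega^n\lambda>|\det A|$ is achieved by a table. This table has $\mu_\tau\le\omega^\tau$ for all $\tau$, and there is a constant $Z$ such that
\begin{equation}\label{eq:Z}
\|x_s\|\le ZE_\ell,\qquad s_\ell\le s<s_{\ell+1}.
\end{equation}
Consequently, the infimum of the decay parameters achieved by tables is $(|\det A|/\lambda)^{1/n}$, and a stabilizing table exists if and only if
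\begin{equation}\label{eq:main}
|\det A|<\lambda .
\end{equation}
\end{theorem}

\begin{pf}
Choose $\theta\in(0,\omega)$ with $\theta^n\lambda>|\det A|$. Choose $\mu_1\in(\theta,\omega)\setminus\{1\}$ outside the finite set of Lem.~\ref{lem:carrier}. For clock zoom, put $\mu_\tau=\mu_1^\tau$. For interval zoom, choose the other $\mu_\tau\in(\theta^\tau,\omega^\tau)$ so that $\ln\mu_1,\dots,\ln\mu_m$ are linearly independent over the rationals. In both cases Lems.~\ref{lem:cycle} and \ref{lem:carrier} apply. By homogeneity, let $E_{in}=1$.

Add $\Lambda\zeta_t$ to the inputs of the rule of Lem.~\ref{lem:cycle}, which adds $\Lambda\xi_t$ to the state. At phase $(t,E)$, the vector $y_t/E$ then lies in a ball with center $\Lambda C\xi_t/E$, whose radius $\rho$ does not depend on $\Lambda$. Choose $\Lambda$ so that distinct centers are more than $2\rho+2$ apart. Choose $\Gamma$ so that all these balls lie in $[-\Gamma,\Gamma]^{n_y}$. Finally, choose $N$ so that $\Gamma/N\le1$ and $E\Gamma/N\le\epsilon/2$ for every phase.

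The range of the table at phase $(t,E)$ will be $\Gamma E$, so the quantizer does not saturate. For a box $q$, the set $\Gamma q$ has diameter at most $2$. It therefore cannot meet two balls with distinct centers. Define the entry of $q$ as follows.
\begin{itemize}
\item[i)] If $\Gamma q$ meets the ball of an outer phase $(t,E)$, use interval $1$ and $v_0(q)=\Lambda\zeta_t/(\Gamma E)$. By Lem.~\ref{lem:carrier}, all phases with that center are outer and give the same entry.
\item[ii)] If $\Gamma q$ meets the ball of any other phase $(t,E)$, this phase is unique. Let $\bar q$ be the center of $q$, and give the rule the measurement $\Gamma E\bar q-\Lambda C\xi_t$. Use the interval that it selects. Add $\Lambda\zeta_{t+i}$ to its input for time $t+i$ and divide by $\Gamma E$ to get $v_i(q)$.
\end{itemize}
Boxes that never occur receive arbitrary entries. The measurement in ii) differs from $C(x_t-\Lambda\xi_t)$ by at most $\epsilon/2$. By induction over the sampling times, $x_t-\Lambda\xi_t$ is thus an execution of the rule on $[0,P]$.

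At time $P$, we get $\|x_P\|\le\bar\mu$ and range $\Gamma\bar\mu$. This is the initial situation scaled by $\bar\mu$. As \eqref{eq:table} is homogeneous and time-invariant, the cycle repeats. Within one cycle the state is bounded and the range takes finitely many values, which gives \eqref{eq:Z}. Since $E_\ell\le\Gamma E_{in}\omega^{s_\ell}$, the table achieves $\omega$. The remaining claims are immediate if $m>k$, and follow from Thm.~\ref{thm:lower} if $m\le k$.
\end{pf}

\begin{remark}[\emph{Cost of the construction}]
Theorem~\ref{thm:upper} is an existence result. Its tables use very large $N$ and large transients, and we have not tried to minimize either. When $m\ge2$, the input may change at each step between two samples.
\end{remark}

\subsection{The Timing Capacity}

\begin{theorem}\label{thm:values}
For $1\le m\le k$, the following statements hold.
\begin{itemize}
\item[s1)] Both capacities equal $1$ if $m=1$. If $m\ge2$, then $1<\lclk(k,m)\le\lint(k,m)<2$.
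\item[s2)] $\lclk(k,2)$ is the positive root of $z^{k+1}=z+1$, and
\[
\lint(2,2)=\frac{1+\sqrt5}{2},\qquad\lint(3,2)=\sqrt2 .
\]
\item[s3)] As $k\to\infty$, with $m\ge2$ fixed in the first formula,
\begin{align*}
\ln\lint(k,m)&\sim(m-1)\frac{\ln k}{k},\\
\ln\lint(k,k)&\sim\pi\sqrt{\frac{2}{3k}}.
\end{align*}
\end{itemize}
\end{theorem}

\begin{pf}
If $\mathcal W$ is admissible, so is $\{w:aw\in\mathcal W\}$. Also, to verify \eqref{eq:adm} it suffices to rule out pairs $w,w'$ with different first letters, since a common prefix can be moved into $a$.

We begin with (s2). Under clock zoom, an admissible set has at most one word of duration $k$ and at most one of duration $k-1$. For $m=2$, each word of duration $T>k$ begins with the former, or with the latter followed by $2$. Hence
\[
W(T)\le W(T-k)+W(T-k-1).
\]
Conversely, take the blocks $22\cdots2$ and $12\cdots2$ whose durations are the even and the odd member of $\{k,k+1\}$. The prefixes of their concatenations branch only between blocks. Up to duration $k$ after a branching, one branch has only even durations and the other only odd ones. This set is admissible, and its word counts satisfy the recurrence with equality.

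Under interval zoom with $k=m=2$, condition \eqref{eq:adm} is void, so $W(T)$ is a Fibonacci number. For $k=3$ and $m=2$, it says that $a12$ and $a21$ are not both present. A word of duration $T\ge4$ begins with $11$ or $2$ if $12$ is absent, and with $1$ or $22$ if $21$ is absent. Thus
\[
W(T)\le\max\{2W(T-2),\,W(T-1)+W(T-4)\}.
\]
Since $2^{-1/2}+2^{-2}<1$, induction gives $W(T)=O(2^{T/2})$. The prefixes of the concatenations of $11$ and $2$ are admissible and attain this rate.

For (s1), the case $m=1$ is clear. The number of all words of duration $T$ grows at the rate $z$ given by $\sum_{\tau=1}^mz^{-\tau}=1$, and $z<2$. A set that is admissible for clock zoom is admissible for interval zoom. Finally, $\lclk(k,m)\ge\lclk(k,2)>1$.

We turn to the upper bounds in (s3). A word of duration above $k$ starts with its longest prefix of duration at most $k$, followed by one more letter. This prefix has duration in $(k-m,k]$. In an admissible set, no two such prefixes are anagrams, so there are at most $m\,p(k,m)$ of them. There are thus at most $m^2p(k,m)$ beginnings, each of duration at least $k+1$. Iterating gives
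\[
\ln\lint(k,m)\le\frac{\ln\big(m^2p(k,m)\big)}{k+1}.
\]
Both upper bounds follow, because $p(k,m)\le(k+1)^{m-1}$ and, by \citet{Hardy1918},
\begin{equation}\label{eq:HR}
\ln p(j)\sim\pi\sqrt{2j/3}\qquad(j\to\infty).
\end{equation}

For the lower bound with $m$ fixed, let $Q=\lceil k/\ln k\rceil$. Form a block by listing fewer than $Q$ copies of each of the letters $m,\dots,2$ in nonincreasing order, and padding with letters $1$ to duration $k+m^2Q$. There are $Q^{m-1}$ blocks. The prefixes of their concatenations branch only within the first $m^2Q$ time units of a block. Continuations of duration at most $k$ from such a point stay in the block. They are nonincreasing, so they coincide if they are anagrams. The set is therefore admissible, and
\[
\ln\lint(k,m)\ge\frac{(m-1)\ln Q}{k+m^2Q}\sim(m-1)\frac{\ln k}{k}.
\]

For the lower bound with $m=k$, fix $D\ge2$, and put
\[
\Delta:=\lceil k/(D-1)\rceil,\qquad Q:=\lfloor\Delta/(D+1)\rfloor .
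\]
Concatenate blocks of duration $\Delta$, where block number $j$ is formed as follows. Let $i\in[0,D)$ be the residue of $j$ modulo $D$. Choose a partition of $Q$ and replace each part $d$ by the letter $(D+1)d-i$. List these letters in nonincreasing order and pad with letters $1$. The new letters lie in $[2,k]$ and sum to at most $\Delta$. They are congruent to $-i$ modulo $D+1$, whereas $1$ is not.

A continuation of duration at most $k$ that starts in block $j$ ends before block $j+D$. Its letters congruent to $-i$ therefore all belong to block $j$. Its first letter is the largest of them, or is $1$ if there are none. So two such continuations from one point that are anagrams have the same first letter, and the set of all prefixes is admissible. Each block has $p(Q)$ choices, whence $\ln\lint(k,k)\ge\Delta^{-1}\ln p(Q)$. By \eqref{eq:HR},
\[
\liminf_{k\to\infty}\sqrt k\,\ln\lint(k,k)\ge\pi\sqrt{\frac23\cdot\frac{D-1}{D+1}} .
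\]
Letting $D\to\infty$ completes the proof.
\end{pf}

\begin{remark}[\emph{Speed of the C-A channel}]\label{rmk:speed}
In the setting of Rmk.~\ref{rmk:lift}, let $\tilde k$ be the backward delay of $(\tilde A,\tilde B,C)$. The columns of $\tilde A^{-1}\tilde B,\dots,\tilde A^{-\eta}\tilde B$ span $\mathbb R^n$, so $\tilde k<\eta$. The blocks of $CA^{-j}B$ are $C\tilde A^{-l}\tilde B$ with $(j-1)b<l\le jb$, so $k=\lfloor\tilde k/b\rfloor$. Hence $m>k$ is equivalent to
\[
bm>\tilde k .
\]
If the stacked plant satisfies Assumptions~\ref{as:min}--\ref{as:aper}, this inequality can replace the requirement $b=\eta$ of \citet{Liu2023}. When $|\det A|\ge2$, it is also necessary.
\end{remark}

\section{Self-triggered Tables: DoS Case}\label{sec:dos}

\subsection{Attack Model}

We use the attack model of \citet[Sec.~4]{Liu2023}. A sample taken at an attacked time is lost, and the missing acknowledgment tells the encoder so. Let $\Phi(s)$ be the number of attacked times in $[0,s)$.

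\begin{assumption}[\emph{Attack budget}]\label{as:dos}
For given $\kappa_d\ge0$ and $\nu_d\ge1$, the attack satisfies $\Phi(s)\le\kappa_d+s/\nu_d$ for every $s$.
\end{assumption}

A table now has one more entry, specified by a factor $\omega_a\ge1$. If the sample at $s_\ell$ is lost, then
\begin{equation}\label{eq:lost}
u_{s_\ell}=0,\quad s_{\ell+1}=s_\ell+1,\quad E_{\ell+1}=\omega_aE_\ell .
\end{equation}
The table is \emph{resilient} if the bounds of Def.~\ref{def:table} hold with one pair $\Omega$, $\omega<1$ for all attacks obeying Assumption~\ref{as:dos}.

\subsection{Limits of Resilience}

\begin{theorem}\label{thm:dos}
Let Assumptions~\ref{as:min}--\ref{as:aper} hold. Fix $m$ and either class of zoom.
\begin{itemize}
\item[s1)] If $m\le k$ and some table is resilient, then
\begin{equation}\label{eq:dosnec}
|\det A|<\lambda^{1-1/\nu_d}.
\end{equation}
\item[s2)] For each $\omega\in(0,1)$ with $\omega^n\lambda>|\det A|$, there are a table and a factor $\omega_a$ that are resilient whenever
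\begin{equation}\label{eq:dossuf}
1/\nu_d<\ln(1/\omega)/\ln(\omega_a/\omega).
\end{equation}
\end{itemize}
In particular, some positive fraction $1/\nu_d$ can be tolerated if and only if \eqref{eq:main} holds.
\end{theorem}

\begin{pf}
For (s1), let $T':=\lceil(1-1/\nu_d)T\rceil$, with $T$ so large that $T'+m\le T$. Attacking all of $[T',T)$ obeys Assumption~\ref{as:dos}. Each execution agrees with the DoS-free one up to its first sampling time $s\in[T',T'+m)$. The input then vanishes until $T$. Hence $x_s=A^{s-T}x_T$ lies in a fixed set of volume $|\det A|^{s-T}(2\Omega E_{in}\omega^T)^n$. Lemma~\ref{lem:vol} gives
\[
1\le\Omega^n\Big(\frac{\omega^n}{|\det A|}\Big)^T\ \sum_{s=T'}^{T'+m-1}(s+1)^mW(s).
\]
Taking $T$th roots and letting $T\to\infty$ yields $|\det A|\le\omega^n\lambda^{1-1/\nu_d}$, which implies \eqref{eq:dosnec}.

For (s2), take the table of Thm.~\ref{thm:upper} and put $\omega_a:=\max\{1,\Gamma Z\|A\|\}$. If the sample at $s_\ell$ is lost, then \eqref{eq:Z} and \eqref{eq:lost} give
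\[
\|x_{s_{\ell+1}}\|\le\|A\|ZE_\ell\le E_{\ell+1}/\Gamma .
\]
This is a valid initial situation for the table. By induction, \eqref{eq:Z} persists and the quantizer never saturates. Counting the losses as in \citet{Liu2023}, we obtain
\[
E_\ell\le\Gamma E_{in}\,\omega^{s_\ell}(\omega_a/\omega)^{\kappa_d+s_\ell/\nu_d},
\]
which decays exponentially under \eqref{eq:dossuf}.
\end{pf}

\begin{remark}[\emph{Inter-sampling time and resilience}]
Condition \eqref{eq:dossuf} has the form obtained in \citet{Liu2023}, where the guaranteed resilience improves as the maximum inter-sampling time decreases. For tables, the opposite can happen. If $k=2$ and $1\le|\det A|<(1+\sqrt5)/2$, then $m=2$ with interval zoom tolerates a positive fraction of DoS, while $m=1$ fails even without attacks. We do not claim that \eqref{eq:dosnec} is sufficient.
\end{remark}

\section{Numerical Examples}\label{sec:ex}

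The values below are computed from the theorems. Consider first the autoregressive plant
\[
y_{s+1}=\alpha_1y_s+\dots+\alpha_ny_{s-n+1}+u_s,\qquad\alpha_n\ne0,
\]
with state $(y_s,\dots,y_{s-n+1})$. Its transfer function is $z^{n-1}/(z^n-\alpha_1z^{n-1}-\dots-\alpha_n)$. The realization is minimal, with $CB=1$, $|\det A|=|\alpha_n|$, $k=n-1$ and $\eta=n$. Although $k\ge1$ is not generic among all plants, it is thus structural in this family for $n\ge2$.

For $n=3$, stabilizing tables exist exactly under the following conditions, whatever $\alpha_1$ and $\alpha_2$ are.
\begin{center}
\begin{tabular}{lll}
\hline
$m$ & Scheme & Condition\\
\hline
$2$ & times fixed in advance & $|\alpha_3|<1$\\
$2$ & self-triggered, clock zoom & $|\alpha_3|<1.3247\ldots$\\
$2$ & self-triggered, interval zoom & $|\alpha_3|<1.6180\ldots$\\
$3$ & self-triggered, either zoom & none\\
\hline
\end{tabular}
\end{center}
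Sufficiency in the first row is Thm.~\ref{thm:upper} with $m=1$. For $|\alpha_3|=1.5$ and $m=2$, only the third scheme works. Its infimal decay parameter is about $0.975$. By \eqref{eq:dosnec}, it cannot tolerate a DoS fraction of $0.158$, for any $N$.

For large $n$ and $m=n-1$, the threshold on $|\alpha_n|$ under interval zoom is $\exp\big((1+o(1))\pi\sqrt{2/(3n)}\big)$. If the same recursion describes the plant at the C-A rate and $|\alpha_n|\ge2$, then Rmk.~\ref{rmk:speed} forces $bm\ge\eta$. For these plants, a table must allow $\eta$ input updates between two samples, the number that \citet{Liu2023} use per S-C step.

The batch reactor of \citet[Sec.~5]{Liu2023} lies at the other extreme. Its continuous-time model $(A_c,B_c,C)$ is minimal and has $\|A_c\|<18$. The second output is the second state, and the first column of $B_c$ has its largest entry, $5.679$, in the second position. For $|t|\le0.005$, the $(2,1)$ entry of $Ce^{A_ct}B_c$ is therefore at least $5.679(2-e^{0.09})>0$. Integrating shows that the discretization with period $0.005$ has $CB\ne0$ and $CA^{-1}B\neq0$, so $k=0$. It is minimal, since $0.005\|A_c\|<\pi$. Hence every decay parameter is achieved by a table with one input per sample.

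\section{Conclusions}\label{sec:con}

This paper characterized self-triggered stabilization from the last quantized output, for invertible, minimal and aperiodic plants and an unrestricted number of quantization levels. No faster actuator is needed once the maximum inter-sampling time exceeds the backward delay. Otherwise, stabilization is possible exactly when $|\det A|$ is below the timing capacity. This capacity lies strictly between one and two as soon as two inter-sampling times are available.

Three questions remain open: the least $N$ for which a stabilizing table exists, the exact tolerable fraction of DoS, and the threshold for plants that violate Assumption~\ref{as:aper}.

\end{document}
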